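# A Linear Language Model May Never Stop, and No Algorithm Can Tell

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is *tight* if sampling from it stops with probability one. Tightness is automatic for standard transformers, decidable for finite-state models, and undecidable for recurrent networks with a ReLU nonlinearity. We settle the case of linear recurrences. Tightness is $\Pi^0_2$-complete even when the hidden state is seven integers, obtained by adding up the embeddings of the tokens generated so far. We also determine how tightness can depend on the sampling temperature. The sets of temperatures at which such models are tight are exactly the effective $G_\delta$ sets, and nine coordinates realize all of them. Deciding whether a model is tight at some temperature is therefore $\Sigma^1_1$-complete. In contrast, tying the input and output embeddings of these additive models makes tightness decidable in polynomial time.

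## 1 Introduction

### 1.1 Background

A language model generates tokens until it draws an end-of-sequence token, EOS. If it has a positive probability of never drawing EOS, then its probabilities for finite texts sum to less than one. Can we detect this defect by inspecting the weights?

#### 1.1.1 What it means for a model to stop

Let $V$ be a finite vocabulary. In hidden state $h$, a model gives each $a\in V\cup\{\mathrm{EOS}\}$ a logit $z_a(h)$. At temperature $T>0$ it draws $a$ with probability proportional to $\exp(z_a(h)/T)$.

The model is **tight at $T$** if it almost surely draws EOS at some time. Its **stopping set** is the set of temperatures at which it is tight.

### 1.2 Architectures with a Linear Recurrence

#### 1.2.1 Linear models

State-space layers [1] and linear attention [2] update their memory linearly. We study one such recurrence followed by a softmax. In a **linear model**, drawing $a$ changes the state by

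$$h\leftarrow A_ah+e_a,$$

and each logit is an affine function of $h$. The weights and the initial state are rational.

#### 1.2.2 Additive models

A linear model is **additive** if every $A_a$ is the identity. Such a model is a bag of words: it does not even remember the order of its output. With integer embeddings, its state after $t$ tokens occupies $O(\log t)$ bits.

### 1.3 What Is Known About Stopping

#### 1.3.1 Cases that are easy

A model with bounded logits is tight. This covers recurrent models with bounded states [3], and hence linear models with uniform decay. Du et al. [4] prove that standard transformers are tight, characterize the tight finite-state models, and give a sufficient condition for recurrent states of logarithmic growth. An additive state can grow linearly, so these criteria do not settle its case.

#### 1.3.2 Cases that are undecidable

Chen et al. [5] prove that tightness is undecidable for ReLU recurrent networks. This is the closest earlier result. Their proof runs a Turing machine inside the nonlinear recurrence, where sampling cannot disturb it. For general probabilistic programs, almost-sure termination is $\Pi^0_2$-complete [6].

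#### 1.3.3 Computing through the output

Linear predictors can compute by reading their own output [7], and linear-attention transformers with chain of thought are Turing complete [8]. Simulating an intended computation does not settle tightness, for two reasons.

- **Errors keep occurring.** The logits of an additive model change by bounded amounts. Whenever its favourite token changes, it draws the old favourite with probability bounded away from zero.
- **Every prefix has positive probability.** A tight model must stop from every reachable state, including states that encode no computation.

#### 1.3.4 Ideas that we use

Computation by piecewise constant motion goes back to Asarin, Maler and Pnueli [9], and Gamarnik [10] encodes counter machines in constrained random walks. Making error probabilities summable by slowing a computation down appears in [11]. We use Minsky's two-counter encoding [12] and the restarting technique of Blondel et al. [13] and Kurtz and Simon [14].

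**Conclusion.** To our knowledge, the decidability of tightness for linear models has remained open. We resolve it below.

## 2 Addition Alone Makes Stopping Undecidable

### 2.1 The Results

1. The stopping set of every computable model is an effective $G_\delta$ set.
2. An additive model can simulate a counter machine despite sampling errors. Moreover, almost every infinite generation eventually performs such a simulation.
3. Tightness is $\Pi^0_2$-complete, already for additive models of dimension seven.
4. Every effective $G_\delta$ set is the stopping set of an additive model of dimension nine.
5. For additive models with tied embeddings, tightness is decidable in polynomial time.

### 2.2 Preliminaries

#### 2.2.1 Levels of undecidability

A problem is in $\Pi^0_2$ if it has the form $\forall n\,\exists t\,R(n,t)$ with $R$ decidable. Whether a program halts on every input is $\Pi^0_2$-complete. The class $\Sigma^1_1$ allows an existential quantifier over real numbers before an arithmetical condition. Whether a computable tree of finite sequences of positive integers has an infinite path is $\Sigma^1_1$-complete. See [15] for both facts.

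A set $S\subseteq(0,\infty)$ is an **effective $G_\delta$ set** if $S=\bigcap_nU_n$, where an algorithm, given $n$, enumerates rational open intervals whose union is $U_n$.

We measure temperature through the computable homeomorphism

$$\theta=\theta(T)=\frac1{1+e^{-1/T}}$$

from $(0,\infty)$ onto $(1/2,1)$.

#### 2.2.2 Counter machines that announce numbers

A machine has finitely many states and counters $c_1,\dots,c_k\in\mathbb N$. An instruction $I$ specifies:

- a source state $\mathrm{src}(I)$ and, for each counter, whether it must be zero or positive;
- a target state $\mathrm{tgt}(I)$ and increments $\delta_i\in\{-1,0,1\}$, with $-1$ allowed only for a positive counter;
- optionally, one of the labels *push 0*, *push 1* and *test*.

At most one instruction applies in any configuration. The machine halts if none does. A **run** may begin in any configuration.

The labels do not affect the run. A test **announces** $(g,p)$ if $c_k=p\ge1$ just before it, at least $p$ pushes have occurred since the previous test (or the start), and

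$$g=\sum_{i=1}^p b_i2^{-i},$$

where $b_i$ is the $i$-th most recently pushed bit. The announcement **hits** $\theta$ if $|g-\theta|\le2^{-p}$. It **misses** $\theta$ if $|g-\theta|\ge32\cdot2^{-p}$.

## 3 Stopping Is Undecidable: Claims and Proofs

### 3.1 Stopping Sets Have a Simple Logical Form

> **Assertion 1.** If the logits are computable from the generated prefix, the stopping set is an effective $G_\delta$ set. At a computable temperature, tightness is in $\Pi^0_2$.

#### 3.1.1 Proof

The probability $F_t(T)$ of stopping within $t$ tokens is a computable continuous function of $T$, uniformly in $t$ and the model. The stopping set is

$$\bigcap_n\bigcup_t\{T:F_t(T)>1-2^{-n}\}.$$

The inner sets are uniformly effectively open. ∎

### 3.2 An Additive Model Can Run a Counter Machine

**Infinite generations correspond to infinite runs.**

> **Assertion 2.** From a machine with $k$ counters, one can compute an additive model of dimension $k+6$, with integer embeddings and initial state $0$, such that for every $T>0$:
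>
> (a) If some infinite run has the property that each of its tests makes an announcement missing $\theta(T)$, the model is not tight at $T$.
>
> (b) If every infinite run makes infinitely many announcements hitting $\theta(T)$, the model is tight at $T$.
>
> For a machine without labels, dimension $k+5$ suffices.

The model spends geometrically longer on each instruction, so that sampling errors become small relative to the stored data.

#### 3.2.1 The construction

Number the states and the instructions by integers in $\{1,\dots,m\}$, and put $L=100m$. The hidden state has $D=k+6$ coordinates.

| Coordinates | Role |
|---|---|
| $u,v$ | a clock that spirals outwards and sets the scale $r$ |
| $q$ | the machine state, multiplied by about $r/L$ |
| $y$ | a record of the instruction being executed |
| $x_1,\dots,x_k$ | the counters, with $x_i\approx2^{-c_i}r$ |
| $w$ | a comparison of the pushed bits with $\theta$ |
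| $d$ | an alarm |

**The clock.** For $j\in\mathbb Z/4$, define linear forms

$$(\alpha_0,\beta_0)=(u,v),\qquad(\alpha_{j+1},\beta_{j+1})=(\beta_j,-\alpha_j),\qquad\rho_j=\alpha_j+\beta_j/L.$$

Quadrant $j$ is the set where $\alpha_j>0$ and $\beta_j\ge0$.

**The guards.** For even $j$, the type-$j$ guard of an instruction $I$ is the following *read guard*:

- (R1) $|Lq-\mathrm{src}(I)\rho_j|\le\rho_j/3$ and $|y-I\beta_j/L|\le\rho_j/10$.
- (R2) For each $i$: $0.9\rho_j\le x_i\le1.2\rho_j$ if $I$ requires $c_i=0$, and $x_i\le0.6\rho_j$ otherwise.
- (R3) $0\le w\le8\rho_j$. If $I$ is a test, also $|w-2\rho_j|\ge16x_k$.
- (R4) $d\le\rho_j$, and $d\le x_i$ for every $i$.

For odd $j$, it is the *write guard*

$$|Ly-I\rho_j|\le\rho_j/3\quad\text{and}\quad d\le\rho_j.$$

Each guard is an and/or combination of inequalities $\ell(h)\ge0$ with $\ell$ linear. Let $\mathcal L$ consist of all these forms, the forms $u$ and $v$, and the forms $x-2L\beta_j$ for odd $j$ and $x\in\{x_1,\dots,x_k,w\}$.

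**Ordinary tokens.** An ordinary token is a triple

$$(s,\xi,\varepsilon)\in\{\pm1\}^{\mathcal L}\times\{0,1\}\times\{\pm1\},\qquad\text{with logit}\quad\tfrac12\sum_{\ell\in\mathcal L}s_\ell\,\ell(h)-\xi.$$

We read $s_\ell$ as a report on the sign of $\ell(h)$. The token's **type** is the quadrant $j$ indicated by $(s_u,s_v)$.

If its reports satisfy the type-$j$ guard of exactly one instruction $I$, the token is a **move for $I$**. Its embedding acts as follows.

- It adds $(-1,L)$ to $(\alpha_j,\beta_j)$ and adds $\varepsilon$ to $d$.
- If $j$ is even, it adds $I$ to $y$. If $I$ pushes $b$, it also adds $1+b+\xi$ to $w$.
- If $j$ is odd, it adds $\mathrm{tgt}(I)$ to $q$. It also adds $2L^2-2^{1+\delta}$ to each $x\in\{x_1,\dots,x_k,w\}$ for which $x-2L\beta_j$ is reported positive. For $x_i$ we take $\delta=\delta_i$. For $w$ we take $\delta=1$ if $I$ is a push, and $\delta=0$ otherwise.

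Every other ordinary token is **idle** and only adds $1$ to $d$. Each embedding depends on the token alone, so the model is additive.

**Exits.** There are $2D+1$ further tokens, called exits. One is EOS. The others have the positive and negative unit vectors as embeddings. All exits have logit $Bd$, where

$$B=1+\sum_{\ell\in\mathcal L}|\text{coefficient of }d\text{ in }\ell|.$$

For a machine without labels, we omit $w$ and (R3).

#### 3.2.2 Considerations

Every state in $\mathbb Z^D$ is reached with positive probability, using unit vectors. Each exit is EOS with probability $1/(2D+1)$. Hence

$$\text{the model is tight}\iff\text{from every }h\in\mathbb Z^D,\text{ an exit occurs almost surely.}\tag{1}$$

Given that a token is ordinary, its components are independent. The sign $\varepsilon$ is fair, and $\xi$ has mean $1-\theta$. Whether the token is a move depends only on $s$. We may therefore draw the values of $\varepsilon$ and $\xi$ for successive moves from two independent i.i.d. sequences. Write $S_n$ and $H_n$ for their respective partial sums.

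An ordinary token is **$\eta$-accurate** if it reports the correct sign of every $\ell$ with $|\ell(h)|>\eta$. In every state,

$$\Pr(\text{the next token is ordinary and not }\eta\text{-accurate})\le|\mathcal L|e^{-\eta/T}.\tag{2}$$

The guard of an accurate move holds up to an error $\eta$. Conversely, an accurate token reports every guard that holds with margin greater than $\eta$.

The guards have gaps between them. If $\rho_j>100\eta$, the values of $\rho_j,q,x_1,\dots,x_k$ are compatible, up to $\eta$, with at most one read guard. Likewise, $\rho_j$ and $y$ are compatible with at most one write guard.

Below, constants in $O(\cdot)$ depend only on the machine. In Lemmas 1–3 no exits occur, and we count only moves. Idle tokens affect nothing except $d$.

#### 3.2.3 Following the clock

A **checkpoint** of type $j$ and size $r$ is a state with $\alpha_j=r>0$ and $0\le\beta_j\le L$. Starting in quadrant $j$, a **phase** consists of the moves made until first $\alpha_j\le0$. Its **core** consists of the moves made while $\alpha_j,\beta_j>\eta$.

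**Lemma 1.** Let $\eta\ge1$. Start in quadrant $j$ with $(\alpha_j,\beta_j)=(\alpha,\beta)$ and $\alpha+\beta\ge5\eta$, and make $\eta$-accurate moves. The phase ends after $\alpha+O(\eta)$ moves, at a checkpoint of type $j+1$ and size $L\alpha+\beta+O(\eta)$. The core moves are consecutive and have type $j$. There are $O(\eta)$ other moves.

*Proof.* While $\beta_j\le\eta$, the moves have type $j-1$ or $j$. Each raises $\beta_j$ by at least $1$ and lowers $\alpha_j$ by at most $1$. This lasts at most $\eta+1$ moves, during which $\alpha_j$ stays above $\eta$.

Next come moves of type $j$, until $\alpha_j\le\eta$. No move so far has lowered $\alpha_j+\beta_j$, so now $\beta_j\ge4\eta$.

The remaining moves have type $j$ or $j+1$. Each lowers $\alpha_j$ by between $1$ and $L$, and lowers $\beta_j$ by at most $1$. Thus $\beta_j$ stays above $\eta$, and the phase ends within $\eta+1$ more moves. The estimates follow because moves of type $j$ lower $\alpha_j$ by $1$ and preserve $L\alpha_j+\beta_j$. ∎

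#### 3.2.4 Following the computation

A **round** starts at an even checkpoint and consists of two phases: a read phase and a write phase.

**Lemma 2.** Start at an even checkpoint of sufficiently large size $r$, with all $x_i\ge0$. Put $\eta=r^{1/4}$, and suppose that the next $2Lr$ moves are $\eta$-accurate. Then the round ends within these moves, and all its core moves are for a single instruction $I$. Conditions (R1)–(R3) for $I$ hold at the start up to $O(\eta)$. Up to errors $O(\eta)$, the final values are

$$r^+=L^2r,\qquad q^+=q+Lr\,\mathrm{tgt}(I),\qquad y^+=y+Ir,\qquad x_i^+=L^22^{-\delta_i}x_i,$$

$$w^+=\begin{cases}\tfrac12L^2\bigl(w+(1+b)r+H\bigr)&\text{if }I\text{ pushes }b,\\ L^2w&\text{otherwise.}\end{cases}$$

Here $H$ is the sum of $\xi$ over the read phase.

*Proof.* By Lemma 1, the two cores have $r+O(\eta)$ and $Lr+O(\eta)$ moves, and $r^+$ is as stated. The moves outside the cores change each coordinate by $O(\eta)$ in total.

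In the read core, $\rho_j$, $q$ and all $x_i$ are constant. All its moves are therefore for one instruction $I$. The guard of the first gives (R1)–(R3), and in particular $|y|\le r/10+O(\eta)$ at the start. Up to $O(\eta)$, the read phase adds $Ir$ to $y$, and for a push it adds $(1+b)r+H$ to $w$.

In the write core, $Ly/\rho_{j+1}$ is constant and within $0.11$ of $I$. All its moves are therefore also for $I$. This gives $q^+$ and $y^+$.

Now let $x\in\{x_1,\dots,x_k,w\}$ have value $X$ when the write core begins. Then $-O(\eta)\le X\le11r+O(\eta)$. The gap $\Delta=x-2L\beta_{j+1}$ starts at $X+O(\eta)$. It falls by $2^{1+\delta}$ when $x$ is incremented, and by $2L^2$ otherwise.

Every move with $\Delta>\eta$ increments $x$, no move with $\Delta<-\eta$ does, and only $O(\eta)$ moves lie in between. So $x$ is incremented $X/2^{1+\delta}+O(\eta)$ times. These moves fit inside the core because $L\ge100$. The final value is

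$$X+(2L^2-2^{1+\delta})\frac{X}{2^{1+\delta}}+O(\eta)=L^22^{-\delta}X+O(\eta).\qquad∎$$

The proof proceeds move by move, so it also describes an unfinished round:

- During the read phase, $\rho_j$, $q$, the $x_i$ and $y-I\beta_j/L$ change by $O(\eta)$. So does $w$, except that a push can add up to $3r$ more.
- During the write phase, $\rho_{j+1}$ and $y$ change by $O(\eta)$.
- Between two successive cores, every coordinate other than $d$ changes by $O(\eta)$.

**Lemma 3.** Consider consecutive rounds with sizes $r_0,r_1,\dots$, each satisfying the accuracy hypothesis of Lemma 2. Suppose that initially all $x_i>0$, that $r_0$ is sufficiently large, and that $\lambda=r^{1/4}/\min_ix_i$ is sufficiently small.

(i) Each round multiplies $r$ by a factor in $[L^2/2,2L^2]$, each $x_i$ by at least $L^2/3$, and $\lambda$ by at most $1/2$. After any number of rounds, $x_i/r$ equals its initial value times $2^{-\sum\delta_i}$ times a factor in $[0.99,1.01]$. The sum is over the completed rounds.

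(ii) Suppose also that $H=(1-\theta)r+O(r^{3/5})$ in rounds $\mu,\dots,\nu-1$, and that these rounds push exactly the bits $b_p,\dots,b_1$, in that order. Put $g=\sum_ib_i2^{-i}$. At the start of round $\nu$,

$$|w/r-2-(g-\theta)|\le8\cdot2^{-p}.$$

*Proof.* (i) The growth bounds follow by induction from Lemma 2. Since $x_i\le1.3r$, a round multiplies $x_i/r$ by $2^{-\delta_i}(1+O(\lambda))$. The values of $\lambda$ sum to at most twice the initial one.

(ii) Put $\omega=w/r$. Up to an error $O(r^{-2/5})$, a round without a push preserves $\omega$, and a push acts by

$$\omega\mapsto\tfrac12(\omega+2+b-\theta).\tag{3}$$

Without errors, the result would be $2+g-\theta+2^{-p}(\omega_\mu-2+\theta)$. By (R3), the last term has absolute value at most $7.1\cdot2^{-p}$.

The error from round $\mu+n$ is halved at least $p-n-1$ times. The total error is thus

$$2^{-p}\sum_{n\ge0}O\bigl(2^nr_{\mu+n}^{-2/5}\bigr)=2^{-p}\,O\bigl(r_\mu^{-2/5}\bigr),$$

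because $(L^2/2)^{2/5}\ge4$. ∎

#### 3.2.5 Proof of (a): a suitable run gives infinite generations

Let the run start in state $q_0$ with counters $c_i$. Choose a large multiple $R$ of $L^22^{\max_ic_i}$, and start the model at

$$u=R,\quad v=0,\quad q=q_0R/L,\quad y=R/L^2,\quad x_i=2^{-c_i}R,\quad w=2R,\quad d=0.$$

Call either of the following a *violation*:

- the $t$-th token is ordinary and not $(R+t)^{1/10}$-accurate;
- after $n$ moves, $|S_n|$ or $|H_n-(1-\theta)n|$ exceeds $(R+n)^{3/5}$.

By (2), Hoeffding's inequality and a union bound, the probability of ever seeing a violation tends to $0$ as $R\to\infty$.

We claim that, before any violation or exit, every token is a move and the rounds execute the given run. We also claim that the following hold at each even checkpoint:

- $Lq/r$ is within $0.1$ of the current machine state;
- $L^2y/r$ is within $0.1$ of some instruction number;
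- $2^{c_i}x_i/r\in[0.99,1.01]$ and $x_i\ge r^{3/4}$;
- $w/r\in[0.9,3.1]$.

They hold initially. We argue by induction on the tokens.

In a round of size $r$ we have $R+t\le5Lr$. Hence the tokens are $r^{1/4}$-accurate, $d=O(r^{3/5})$, and $H=(1-\theta)r+O(r^{3/5})$. Lemma 2 preserves the first two checkpoint conditions. Lemma 3(i) preserves the third, since $L^2/3\ge(2L^2)^{3/4}$. The fourth persists because (3) maps $[1,3]$ into itself and the errors have a small sum.

It remains to exclude idle tokens. By the checkpoint conditions and the description of unfinished rounds, the correct instruction's guard holds throughout each phase with margin $\Omega(r^{3/4})$. For a test this uses the fact that the announcement misses: Lemma 3(ii) gives

$$|w-2r|\ge24\cdot2^{-p}r\ge23x_k.$$

Between two cores, the guards of both adjoining phases hold with such a margin. Before the very first core, the choice of $y$ supplies the write guard. So an accurate token reports exactly one guard of its type, and is a move. This proves the claim.

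During a round, some ordinary token has logit at least $(|u|+|v|)/2\ge r/4$, while the exits have logit $O(r^{3/5})$. Before a violation, the probability of a first exit at time $t$ is therefore at most $(2D+1)e^{-c(R+t)/T}$, for a constant $c>0$. The sum over $t$ tends to $0$ as $R\to\infty$.

For large $R$, there is thus a positive probability that no exit occurs. By (1), the model is not tight. ∎

#### 3.2.6 Proof of (b): an infinite generation gives a run

**Assumption.** Suppose that, from some $h\in\mathbb Z^D$, there is a positive probability of no exit. We work on that event, discarding null sets.

**Step 1: Moves are frequent and eventually accurate.** Suppose that $n$ of the first $t$ tokens are moves. There is a constant $C$, depending on $h$, such that $d\ge t-2n-C$. When $d\ge0$, we may also bound every ordinary logit by $(B-1)d+C(n+1)$.

Hence, if $t\ge C'(n+1)$ for a suitable $C'$, the exits have the largest logit. An exit then has probability bounded away from zero. By the conditional Borel–Cantelli lemma, this situation occurs only finitely often. So there are infinitely many moves, and eventually $t<C'(n+1)$.

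By (2) and Borel–Cantelli, the $t$-th token is eventually $t^{1/20}$-accurate. The $n$-th move is therefore eventually $n^{1/10}$-accurate.

**Step 2: The data rise above the noise.** We must exclude a generation in which some $x_i$ stays so small that it behaves as an infinite counter. The random signs added to $d$ serve this purpose.

Put $K=5L^2$. Almost surely there are infinitely many $N$ such that

$$S_n\ge\sqrt N\quad\text{for all }n\in[N,KN].\tag{4}$$

Indeed, by Donsker's theorem the probability of (4) is bounded away from zero for large $N$. It therefore holds infinitely often with positive probability, and the Hewitt–Savage law raises this probability to one.

Take a sufficiently large such $N$. Idle tokens only increase $d$, so $d\ge\sqrt N/2$ throughout this range of moves. Every guard contains $d\le\rho_j$. Applying this to move $N+1$, and using the bounded increments of the clock, we find that after $N$ moves

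$$\sqrt N/3\le|u|+|v|\le2LN.$$

Apply Lemma 1 at most twice, with $\eta=(KN)^{1/10}$. By move $4L^2N$ we reach an even checkpoint whose size satisfies

$$\sqrt N/4\le r_0\le3L^3N.$$

The next core begins within $O(N^{1/4})$ moves, still inside the range of (4). Its guard (R4) shows that $x_i\ge\sqrt N/3$ at the checkpoint, for every $i$. Thus $\lambda=O(N^{-1/4})$.

**Step 3: The rounds form a run.** We apply Lemmas 2 and 3 inductively. The moves needed for round $\nu$ have indices at most $KN+4Lr_\nu=O(r_\nu^2)$. By Step 1 they are $r_\nu^{1/4}$-accurate. We obtain an infinite sequence of instructions $I_0,I_1,\dots$.

By (R1) and Lemma 2, $Lq^+/r^+$ is within $0.1$ of $\mathrm{tgt}(I_\nu)$. Hence $\mathrm{src}(I_{\nu+1})=\mathrm{tgt}(I_\nu)$.

Initially $0<x_i\le1.3r_0$, so there are integers $c_i\ge0$ with $2^{c_i}x_i/r_0\in(3/4,3/2]$. Update these integers by the increments of the instructions. Lemma 3(i) gives

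$$2^{c_i}x_i/r\in[0.74,1.52]$$

at every even checkpoint. If an instruction requires zero, then $x_i/r\ge0.89$, which forces $c_i\le0$. If it requires a positive counter, then $x_i/r\le0.61$, which forces $c_i\ge1$. Only positive counters are decremented, so all counters stay nonnegative and every requirement is met. The instructions form an infinite run.

**Contradiction.** If the machine has no infinite run, we are done. Otherwise, the hypothesis says that this run makes infinitely many announcements hitting $\theta$.

Almost surely $|H_n-(1-\theta)n|\le n^{3/5}$ for all large $n$. In late rounds the move indices are at most $5Lr$. Each announcement uses bits pushed after the previous test, so Lemma 3(ii) applies to all late announcements. At a late hit,

$$|w-2r|\le9\cdot2^{-p}r\le13x_k.$$

But (R3) requires $|w-2r|\ge16x_k-O(r^{1/4})$, and $r^{1/4}/x_k\to0$. This is impossible.

An exit therefore occurs almost surely from every state. By (1), the model is tight. ∎

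### 3.3 Tightness Is Undecidable in Dimension Seven

**Deciding whether a bag of words stops is as hard as deciding whether a program halts on all inputs.**

> **Assertion 3.** From a program, one can compute an additive model of dimension seven that is tight at every temperature if the program halts on all inputs, and at no temperature otherwise. At any fixed computable temperature, tightness is $\Pi^0_2$-complete, both for these models and for all linear models.

#### 3.3.1 Restarting a machine

Assertion 2 concerns runs from arbitrary configurations. We handle these by restarting, as in [13, 14].

**Lemma 4.** Let $P$ be a machine with a start state and an input counter different from its last counter. One can construct a three-counter machine $P^*$ with the following properties.

- Every infinite run of $P^*$ eventually simulates $P$ on one fixed input, from scratch, for $s$ steps, then $s+1$ steps, and so on, for some $s$.
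- The simulations preserve announcements, and $P^*$ halts if a simulation reaches a halt of $P$.
- If $P$ runs forever on $n$, some infinite run of $P^*$ consists entirely of these simulations on $n$.

If $P$ has no labels, two counters suffice.

*Proof.* Add counters $n,s,f$ and a scratch counter, and repeat the following.

1. Clear $f$, the scratch counter and the counters of $P$.
2. Increment $s$. Copy $n$ to the input counter and $s$ to $f$, restoring $n$ and $s$.
3. Run $P$ from its start state, decrementing $f$ at each step, until $f=0$. Halt if $P$ halts.

Each of these stages terminates from any configuration, because each loop runs down a counter. So every infinite run reaches stage 1, and from there it behaves as required.

Keep the last counter of $P$ as $c_3$. Encode all the others as exponents of distinct primes in $c_1$, using $c_2$ for multiplication, division and divisibility tests [12]. Begin each encoded operation by halting unless $c_1>0$ and $c_2=0$.

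Each operation consists of finitely many successive loops, each running down $c_1$ or $c_2$. From any configuration, an infinite run therefore reaches the beginning of an operation. There $c_1$ encodes some counter values, and any other prime factors have no effect.

Without labels, the last counter can be encoded along with the rest. ∎

#### 3.3.2 Proof

Write the given program as a counter machine $P$ without labels. By Lemma 4, $P^*$ has an infinite run exactly when $P$ fails to halt on some input. Apply Assertion 2 with $k=2$.

If an infinite run exists, it has no tests, so (a) applies at every temperature. If none exists, (b) applies at every temperature. Assertion 1 supplies the upper bound. ∎

### 3.4 Every Possible Stopping Set Occurs

**Assertion 1 is the only restriction on how stopping depends on temperature.**

> **Assertion 4.** For $S\subseteq(0,\infty)$, the following are equivalent:
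>
> 1. $S$ is an effective $G_\delta$ set.
> 2. $S$ is the stopping set of a model with computable logits.
> 3. $S$ is the stopping set of an additive model of dimension nine.
>
> The translations are effective. Deciding whether an additive model of dimension nine is tight at some temperature is $\Sigma^1_1$-complete.

#### 3.4.1 Proof

Statement 3 implies 2, and 2 implies 1 by Assertion 1. Suppose that $S=\bigcap_nU_n$ is an effective $G_\delta$ set.

Let $E_n$ consist of the pairs $(g,p)$ with $p\ge1$, $g\in2^{-p}\mathbb Z$ and

$$[\,g-32\cdot2^{-p},\ g+32\cdot2^{-p}\,]\subseteq\theta(U_n).$$

The set $\theta(U_n)$ is effectively open. By compactness, $E_n$ is computably enumerable, uniformly in $n$.

Let $P$, on input $n$, run forever and enumerate $E_n$. For each pair found, it pushes the $p$ bits of $g$, least significant first, sets its last counter to $p$, and performs a test. Apply Lemma 4, and then Assertion 2 with $k=3$.

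**Case 1: $T\notin S$.** Choose $n$ with $T\notin U_n$. Every pair in $E_n$ misses $\theta(T)$. The run of $P^*$ for this $n$ satisfies (a), so the model is not tight.

**Case 2: $T\in S$.** Every infinite run of $P^*$ eventually uses one input $n$, and then announces each member of $E_n$ infinitely often. The open set $\theta(U_n)$ contains $\theta=\theta(T)$. For large $p$, the pair $(2^{-p}\lfloor2^p\theta\rfloor,p)$ therefore lies in $E_n$, and it hits $\theta$. By (b), the model is tight.

This proves the equivalence.

By Assertion 1, having a nonempty stopping set is a $\Sigma^1_1$ property. For hardness, take a computable tree. Let $U_n\subseteq(0,1)$ be the union of the open continued-fraction intervals of its nodes of depth $n$. Then $\bigcap_nU_n$ consists of the irrationals whose continued fractions are infinite paths of the tree. The corresponding model is tight at some temperature exactly when such a path exists. ∎

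### 3.5 Tying the Embeddings Restores Decidability

**A tied additive model can avoid EOS only by eventually repeating one embedding.**

An additive model is **tied** [16] if $z_a(h)=\langle e_a,h\rangle+\text{bias}_a$ for every token, including EOS.

> **Assertion 5.** At any temperature, a tied additive model fails to be tight exactly when some $a\in V$ satisfies
> $$\langle e_a,e_a\rangle>\langle e_a,e_b\rangle$$
> for $b=\mathrm{EOS}$ and for every $b\in V$ with $e_b\ne e_a$. This can be checked in polynomial time.

#### 3.5.1 Localization

Localization for related growth processes on cycle graphs is studied in [17]. We need a version for Gram matrices.

**Lemma 5.** Let $f_1,\dots,f_M$ be distinct vectors. From $z\in\mathbb R^M$, draw $a$ with probability proportional to $e^{z_a}$, add $\langle f_a,f_b\rangle$ to each $z_b$, and repeat. Almost surely, the draws are eventually constant.

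*Proof.* We use induction on $M$, the case $M=1$ being trivial. We claim that for each $a$ and $\epsilon>0$, the probability of eventual constancy is bounded away from zero over all states in which $a$ has probability at least $\epsilon$. Some token always has probability at least $1/M$, so Lévy's zero–one law then proves the lemma.

We prove the claim in decreasing order of $\|f_a\|$. Put $\gamma_b=\langle f_b-f_a,f_a\rangle$. Split the tokens other than $a$ into

$$J_-=\{b:\gamma_b<0\},\qquad J_+=\{b\ne a:\gamma_b\ge0\}.$$

Every member of $J_+$ has larger norm than $f_a$, since $\|f_b\|^2=\|f_a\|^2+2\gamma_b+\|f_b-f_a\|^2$.

Choose $\kappa\in(0,1/2)$ and $\gamma>0$ so small that the following holds. If at most $2\kappa t$ of the first $t$ draws differ from $a$, then each $z_b-z_a$ with $\gamma_b\ne0$ has moved by at least $\gamma t$ in the direction of $\gamma_b$. Let $\tau$ be the first time that $J_+$ has probability at least $\kappa$.

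Generate each draw with two independent uniform variables. The first selects $J_+$ if it is below the probability of that set. Otherwise, the second selects $J_-$ if it is below $Y/(1+Y)$, where $Y=\sum_{b\in J_-}e^{z_b-z_a}$. Otherwise we draw $a$. Further independent randomness chooses within a selected set.

Put $Y_t=\epsilon^{-1}e^{-\gamma t}$. Let $G$ be the event that, for every $t\ge0$:

- the first variable is below $\kappa$ on at most $2\kappa t$ of the first $t$ draws;
- the second variable is at least $Y_t/(1+Y_t)$ on draw $t+1$.

The first condition asks a random walk with negative drift to stay nonpositive. The second has probability $\prod_t(1+Y_t)^{-1}>0$. Thus $G$ has a positive probability that does not depend on the initial state. On $G$, induction on $t$ shows that before $\tau$ we have $Y\le Y_t$ and draw nothing from $J_-$.

Suppose that $G$ holds and $\tau=\infty$. No $z_b-z_a$ with $b\in J_+$ can tend to infinity, so $\gamma_b=0$ throughout $J_+$. Draws of $a$ then leave these differences unchanged, and a draw of $c\in J_+$ adds $\langle f_b-f_a,f_c-f_a\rangle$ to $z_b-z_a$.

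The draws from $J_+$ therefore follow the process of the lemma for the fewer, nonzero vectors $f_b-f_a$. If there were infinitely many of them, they would almost surely settle on some $b$, and $z_b-z_a$ would tend to infinity. So there are finitely many, and the draws are eventually $a$.

If instead $\tau<\infty$, a token of larger norm has probability at least $\kappa/M$ at time $\tau$. The claim for that token and the strong Markov property complete the induction. ∎

#### 3.5.2 Proof

We may generate an infinite sequence with EOS removed, and then cut it off using the EOS probabilities along the way. Merge the tokens of $V$ that have equal embeddings, and apply Lemma 5 with $f_a=e_a/\sqrt T$. The sequence almost surely settles on one embedding.

So the model fails to be tight exactly when, from some reachable state, some embedding $e_a$ is repeated forever with positive probability. That probability is

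$$\prod_{t\ge0}\Bigl(1+\sum_bC_b\,e^{t\langle e_b-e_a,e_a\rangle/T}\Bigr)^{-1},$$

where $b$ ranges over EOS and the tokens with $e_b\ne e_a$, and each $C_b>0$. The product is positive exactly when every $\langle e_b-e_a,e_a\rangle$ is negative. ∎

## 4 Illustration

A one-dimensional example shows how an additive model can sense its temperature.

### 4.1 The Model

Take two tokens, with embeddings $e_a=-1$ and $e_b=2$, and logits

$$z_a=h,\qquad z_b=h-1,\qquad z_{\mathrm{EOS}}=0.$$

### 4.2 Observation

The model is tight exactly when $T\le1/\ln2$. Raising the temperature destroys the guarantee of stopping.

### 4.3 Reasoning

With EOS removed, $h$ is a random walk with drift $2-3\theta$. If $T\le1/\ln2$, the drift is nonpositive and $h\le0$ infinitely often. At each such time, EOS has probability at least $1/3$. If $T>1/\ln2$, then $h$ grows linearly and the EOS probabilities are summable.

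### 4.4 Discussion

The coordinate $w$ in Section 3.2 measures temperature in the same way, and the counter machine compares it with arbitrarily precise guesses. By Assertion 4, one nine-dimensional model is tight only at $T=\pi$, and another is tight exactly at the irrational temperatures. No computable model is tight exactly at the rational temperatures, because they do not form a $G_\delta$ set.

## 5 Concluding Remarks

### 5.1 The Hardness Reaches Other Architectures

The lower bounds hold for every family that contains the additive models. Examples are diagonal recurrences that permit the multiplier $1$, and unnormalized linear attention with constant keys and queries, each followed by a softmax.

Storing positive and negative increments separately turns a seven-dimensional additive model into a ReLU network with fourteen units. The undecidability in [5] thus strengthens to $\Pi^0_2$-completeness, even with the identity as recurrent matrix and no ReLU ever clipping its input.

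Unbounded logits are essential. A final normalization layer that bounds them makes the model tight at every temperature under the untruncated sampling studied here.

### 5.2 The Verdict

Removing the nonlinearity from a recurrence does not make stopping easier to verify. Sums of embeddings in a fixed dimension already give the hardest tightness problem, and every stopping set, that any computable language model can have.

### 5.3 Future Work

1. What is the least dimension in which tightness is undecidable? We have shown that it is at most seven.
2. Our vocabulary grows with the simulated machine. How small can it be made?
3. How hard is it to decide whether the expected length of a generation is finite?

## References

[1] A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. COLM, 2024.

[2] A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. ICML, 2020.

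[3] S. Welleck, I. Kulikov, J. Kim, R. Y. Pang and K. Cho. Consistency of a recurrent language model with respect to incomplete decoding. EMNLP, 2020.

[4] L. Du, L. Torroba Hennigen, T. Pimentel, C. Meister, J. Eisner and R. Cotterell. A measure-theoretic characterization of tight language models. ACL, 2023.

[5] Y. Chen, S. Gilroy, A. Maletti, J. May and K. Knight. Recurrent neural networks as weighted language recognizers. NAACL, 2018.

[6] B. L. Kaminski and J.-P. Katoen. On the hardness of almost-sure termination. MFCS, 2015.

[7] E. Malach. Auto-regressive next-token predictors are universal learners. ICML, 2024.

[8] Linear-attention transformers are Turing complete: A machine-checked proof in Lean 4. arXiv:2612.39772, 2026.

[9] E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science* 138, 1995.

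[10] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research* 27, 2002.

[11] D. Soloveichik, M. Cook, E. Winfree and J. Bruck. Computation with finite stochastic chemical reaction networks. *Natural Computing* 7, 2008.

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science* 255, 2001.

[14] S. Kurtz and J. Simon. The undecidability of the generalized Collatz problem. TAMC, 2007.

[15] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[16] O. Press and L. Wolf. Using the output embedding to improve language models. EACL, 2017.

[17] M. Costa, M. Menshikov, V. Shcherbakov and M. Vachkovskaia. Localisation in a growth model with interaction. *Journal of Statistical Physics* 171, 2018.
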